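\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{mainresult}[theorem]{Main result}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
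\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Minimum-Norm Interpolating Deep ReLU Networks\\ Can Be Stable Without a Stable Sub-Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Harzli et al.\ (2026) derive the algorithmic stability of a minimum-norm interpolating ReLU network from that of a sub-network, and leave open whether a stable sub-network exists. We ask about the opposite direction: if resampling one training example barely changes the predictions, must it barely change some hidden layer? We show that 1) it need not. For every depth, every width of at least six and every large input dimension $d_0$, there is a distribution, labelled by a six-neuron teacher of bounded norm, on which predictions are almost exact, and yet resampling one example changes \emph{every} sub-network by a constant with probability $0.99$. This holds for every choice of global minimizers, at all sample sizes from a constant up to a constant multiple of $d_0$. The cause is that norm minimization can make the hidden layers depend on the \emph{parities} of the numbers of examples in several clusters. We also show that 2) for fixed width and depth this range of sample sizes is optimal: beyond it, with high probability, resampling changes no weight at all, provided that ties are broken in a fixed order. The main tool is an exact description, at every depth, of all minimum-norm interpolants of a family of data sets.
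\end{abstract}

\section{Introduction}

\paragraph{Background and motivation}
An algorithm is stable if exchanging one training example has little effect on its predictions, and stability yields generalization bounds \citep{bousquet2002,kutin2002}. For a neural network, the same property can be asked of each hidden layer. \citet{elharzli2026} propose that this is where the stability of deep networks comes from. They study the interpolating ReLU network of least Euclidean norm, and define its $k$-th \emph{sub-network} by projecting the input of layer $k$ onto the leading right singular vector of that layer. Their theorem passes stability from a sub-network to the output when the layer is nearly of rank one, and a two-point example indicates that the rank condition cannot be dropped. The existence of a stable sub-network is a hypothesis, which they support by experiments and state as an open question.

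We ask whether stability travels in the other direction. \emph{If the predictions of a minimum-norm interpolant are stable, must at least one of its sub-networks be stable?}

There are reasons to expect so. Networks with equal outputs can have different hidden layers, but minimizing the norm is a known way to remove this freedom. It fixes the geometry of the hidden representation in linear networks \citep{braun2025} and, under further conditions, among symmetry-equivalent nonlinear networks \citep{theiss2026}. Moreover, the two training sets being compared share all but one of their examples.

The answer is nevertheless negative. One resampled example can replace the representation in every hidden layer by another that is essentially independent of it given the label, while both networks predict every label almost exactly. For fixed width and depth, we also determine up to a constant factor how many samples rule this out.

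\paragraph{Technical contributions}
Minimum-norm interpolants are known not to be unique in general \citep{kim2025}. This does not answer the question, because a tie is harmless if it is broken in the same way each time. Nor is it enough to find two neighbouring training sets with different minimizers, because random samples may almost never form such a pair. For instance, if two representations compete through a majority vote of $n$ examples, one example reverses the outcome with probability $O(n^{-1/2})$. We need a distribution under which \emph{almost every} example is decisive, and we need to control all global minimizers of a deep non-convex problem on its samples. There are three steps.
\begin{itemize}
\item We construct a small \emph{core} data set whose minimum-norm interpolants can be listed exactly at every depth (Lemma~\ref{lem:core}). They are mixtures of finitely many representations, indexed by bit strings. The lower bound on the norm follows one example of each class through the network, and bounds the outputs on the other class by the part of each weight matrix that this example leaves unused.
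\item We add clusters of examples that each need a very small correction of the output. The cheapest correction divides a cluster evenly between two groups of neurons, which is possible only if its size is even. As a result, the minimizer selects the representation whose bit string lists the parities of the cluster sizes (Lemma~\ref{lem:select}).
\item We choose the representations so that they depend on these parities through a checksum over a finite field. Resampling one example changes the checksum with probability close to one.
\end{itemize}
The matching positive result is a short application of classical VC theory.

\paragraph{Paper organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results and proves them from two lemmas. The appendix contains further consequences, more related work and the proofs of the lemmas.

\section{Preliminaries}\label{sec:prelim}

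We use the setting of \citet{elharzli2026}. We write $[t]_+=\max\{t,0\}$, applied entrywise to vectors, and identify the signs $+,-$ with $+1,-1$.

\paragraph{Neural networks.}
An architecture $\mathbb{A}=\ip{L,d,d_0}$ has depth $L\ge2$, hidden width $d$, input dimension $d_0$ and no biases. Parameters $\theta=(\bW_1,\dots,\bW_L)$ define
\[
\bh_0(\bx)=\bx,\qquad \bh_\ell(\bx)=[\bW_\ell\bh_{\ell-1}(\bx)]_+\quad(1\le\ell\le L-1),\qquad N(\bx;\theta)=\bW_L\bh_{L-1}(\bx)\in\R .
\]
We call $\bW_\ell\bh_{\ell-1}(\bx)$ the pre-activation of layer $\ell$, and put $\|\theta\|^2=\sum_\ell\|\bW_\ell\|_F^2$.

\paragraph{Training set.}
Let $\cX$ be the unit ball of $\R^{d_0}$ and $p$ a distribution on $\cX\times\{\pm1\}$. The training set $\cD$ consists of $n$ independent draws from $p$. Replacing its $i$-th example by a fresh draw gives $\cD^{(i)}$. The test example $(\bx,y)$ is one more independent draw.

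\paragraph{Minimum-norm interpolation.}
We denote by $\cM(\cD)$ the set of minimizers of $\|\theta\|^2$ subject to $N(\bx';\theta)=y'$ for all $(\bx',y')\in\cD$. It depends only on the distinct examples in $\cD$, and it is non-empty and compact whenever the constraints can be met. An \emph{oracle} $\cT$ is any rule that picks an element of $\cM(\cD)$. We write $\hat\theta=\cT(\cD)$ and $\hat\theta^{(i)}=\cT(\cD^{(i)})$.

\paragraph{Algorithmic stability.}
A real function $f(\bx;\theta)$ is \emph{$\beta$-uniformly $\epsilon$-stable} if, for every $i\in[n]$,
\[
\P\big(|f(\bx;\hat\theta)-f(\bx;\hat\theta^{(i)})|\le\epsilon\big)\ge1-\beta ,
\]
where the probability is over all $n+2$ draws. Prediction stability is the case $f=N$.

\section{From prediction stability to sub-network stability}\label{sec:main}

We first recall three notions from \citet{elharzli2026}. We state their condition on the data in a stronger form, with a single shallow teacher for all samples. This strengthens our negative result.

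\begin{assumption}[$B$-admissible distribution]\label{asm:data}
Some network of architecture $\ip{2,6,d_0}$, whose two weight matrices have Frobenius norm at most $B$, interpolates the support of $p$.
\end{assumption}

\begin{definition}[Sub-network]
For $1\le k\le L-1$, let $\bv_k$ be a leading right singular vector of $\bW_k$, of unit length. The sub-network at position $k$ is $f_k(\bx;\theta)=\ip{\bv_k,\bh_{k-1}(\bx)}$.
\end{definition}

The sign of $\bv_k$ is arbitrary. Our lower bounds compare the values $|f_k|$, so they hold for every sign convention.

\begin{hypothesis}[Stable sub-network]\label{hyp}
For given $\beta<1$ and $\alpha>0$, some sub-network is $\beta$-uniformly $\epsilon$-stable with $\epsilon=O(n^{-\alpha})$.
\end{hypothesis}

Our first result is that stable predictions do not imply this hypothesis. Theorem~\ref{thm:unstable} gives the full statement.

\begin{mainresult}[\emph{sketch}]\label{main:unstable}
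There are universal constants $B,c,n_0>0$ such that, for every architecture with $d\ge6$ and $d_0\ge n_0/c$, some $B$-admissible distribution has the following properties for all $n_0\le n\le c\,d_0$ and every oracle:
\begin{itemize}
\item the predictions are $e^{-cn}$-uniformly $e^{-n}$-stable;
\item with probability at least $0.99$, resampling one example changes all of $f_1(\bx),\dots,f_{L-1}(\bx)$ by at least $c$.
\end{itemize}
\end{mainresult}

The number $0.99$ can be replaced by any number below one. Hence there are no $\beta<1$ and $\alpha>0$ for which Hypothesis~\ref{hyp} holds with a constant that depends only on $B$, $L$ and $d$. The whole hidden layer changes, and not only its leading singular direction (Proposition~\ref{prop:parity} and Appendix~\ref{app:further}).

The second result shows that the restriction on $n$ is needed.

\begin{mainresult}\label{main:stable}
Let $P$ be the number of weights of $\mathbb{A}$ and put $V=PL\log(dL)$. Suppose that samples from $p$ can almost surely be interpolated in $\mathbb{A}$, and that $\cT$ returns the lexicographically first minimizer. There is a universal constant $C$ such that, for $n\ge CV$,
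\[
\P\big(\hat\theta\ne\hat\theta^{(i)}\big)\le C\,\frac Vn\log\frac nV .
\]
\end{mainresult}

For a fixed architecture and this oracle, Hypothesis~\ref{hyp} therefore holds eventually at every layer, for any $\beta>0$, even with $\epsilon=0$. When $d\ge 6$ and $L$ are fixed we have $V=\Theta(d_0)$. The two results then match: the number of samples that guarantees a stable sub-network is $\Theta(d_0)$, even for teachers of bounded norm.

\subsection{Proof of the main results}

\subsubsection{Instability below the threshold}

The precise form of Main result~\ref{main:unstable} is as follows. The sketch is the case $\tau=0.01$, $\delta=e^{-d_0}/2$.

\begin{theorem}\label{thm:unstable}
For every $\tau\in(0,1)$ there are $B,n_0>0$ and $c\in(0,1)$ with the following property. Let $L\ge2$, $d\ge6$, $d_0\ge n_0/c$ and $\delta>0$. There is a finitely supported $B$-admissible distribution $p$ such that, for all $n_0\le n\le c\,d_0$, all $i\in[n]$ and every oracle:
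\begin{enumerate}
\item with probability at least $1-e^{-cn}$, both $N(\cdot\,;\hat\theta)$ and $N(\cdot\,;\hat\theta^{(i)})$ are within $\delta$ of the label on the entire support of $p$;
\item with probability at least $1-\tau$,
\[
\min_{1\le k\le L-1}\Big|\,|f_k(\bx;\hat\theta)|-|f_k(\bx;\hat\theta^{(i)})|\,\Big|\ge c .
\]
\end{enumerate}
\end{theorem}

\paragraph{Some proof ideas}
Each candidate representation has a bit string $\omega$ and uses six first-layer neurons. Two of them, the \emph{counters}, sit just below their kink on all cluster examples. Each such example needs slightly more output, and the cheapest remedy switches on one counter through a direction belonging to that example. Within a cluster these directions are slightly negatively correlated, so the counters prefer to serve equally many examples. If $\omega_j=1$, one counter has a lower threshold on cluster $j$ and the other a higher one. This saves nothing when the cluster splits evenly, but it saves a fixed amount when one example is left over. A further example charges half of this amount for each bit equal to $1$. The cheapest string is then the vector of parities.

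\paragraph{The core.}
Fix $m\ge1$, labels $\bar y_1,\dots,\bar y_m\in\{\pm1\}$, and a table $G:\Omega\times[m]\to[2,\infty)$, where $\Omega=\{0,1\}^m$. For each $\omega\in\Omega$ take three symbols $\omega^-,\omega^+,\omega^\circ$, and put
\[
I_-=\{\omega^-:\omega\in\Omega\},\qquad I_+=\{\omega^+,\omega^\circ:\omega\in\Omega\}.
\]
Let $U\subseteq\R^{d_0}$ be spanned by orthonormal vectors $\be_+$, $\be_-$ and $\be_\iota$, $\iota\in I_+\cup I_-$. For $M\ge1$ and $s\in\{+,-\}$, set
\begin{gather*}
M_+=M,\quad M_-=2M,\quad \pi_+=\tfrac13,\quad \pi_-=\tfrac23,\quad \lambda_s=M_s^{1/L},\\
\ba_s=\frac{\be_s}{M_s\sqrt{\pi_{-s}}},\qquad \bc_\iota=\frac{\be_\iota}{M_s\sqrt{\pi_s}}\quad(\iota\in I_s).
\end{gather*}
We write the projection of an input $\bx$ onto $U$ as $\sum_sx_s\ba_s+\sum_\iota x_\iota\bc_\iota$. The core $\cC$ consists of
\begin{itemize}
\item the two \emph{anchors} $(\ba_s,s)$;
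\item the two \emph{cubes} $\big\{\big(2\sum_{\iota\in I_s}\xi_\iota\bc_\iota,\ s\big):\xi\in\{\pm1\}^{I_s}\big\}$;
\item the \emph{links} $(\ba_++3\bc_\iota+\bc_{\omega^-},\ +1)$, for $\omega\in\Omega$ and $\iota\in\{\omega^+,\omega^\circ\}$;
\item the \emph{centres} $(\bz_j,\bar y_j)$, $j\in[m]$, where $\bz_j=\sum_\omega\big(4(G(\omega,j)+\bar y_j)\,\bc_{\omega^+}+2G(\omega,j)\,\bc_{\omega^-}\big)$.
\end{itemize}
We fix $M$, depending only on $m$ and $G$, so that all these inputs have norm at most $1/4$.

\begin{definition}[$\nu$-network]\label{def:nu}
Let $\nu$ be a probability vector on $\Omega$. Put $\nu(\omega^-)=\nu_\omega$ and $\nu(\omega^+)=\nu(\omega^\circ)=\nu_\omega/2$. We call $\theta$ a $\nu$-network if there are entrywise non-negative unit vectors $\bu_\ell^+\perp\bu_\ell^-$ in $\R^d$, $1\le\ell\le L-1$, such that
\begin{equation}\label{eq:deep}
\bW_\ell=\sum_s\lambda_s\,\bu_\ell^s(\bu_{\ell-1}^s)^\top\quad(2\le\ell\le L-1),\qquad \bW_L=\sum_s s\lambda_s(\bu_{L-1}^s)^\top,
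\end{equation}
and the first layer has the following form. Each neuron $r$ in the support of $\bu_1^s$ has sign $s_r=s$, mass $\mu_r=(\bu^s_1)_r^2$, a type $(\iota_r,\sigma_r)\in I_s\times\{\pm1\}$, and pre-activation
\begin{equation}\label{eq:first}
(\bW_1\bx)_r=\lambda_s^{1-L}\sqrt{\mu_r}\,(x_s+\sigma_rx_{\iota_r}).
\end{equation}
The other rows of $\bW_1$ vanish, and the neurons of type $(\iota,\sigma)$ have total mass $\nu(\iota)/2$.
\end{definition}

When $\nu$ is a point mass, width six suffices. Every $\nu$-network satisfies
\begin{equation}\label{eq:channels}
N=g_+-g_-,\qquad \ip{\bu_\ell^s,\bh_\ell}=\lambda_s^{\ell-L}g_s,\qquad g_s(\bx)=\sum_{\iota\in I_s}\frac{\nu(\iota)}2\big([x_s+x_\iota]_++[x_s-x_\iota]_+\big).
\end{equation}
In particular $g_-(\bz_j)=\sum_\omega\nu_\omega G(\omega,j)$ and $g_+(\bz_j)=g_-(\bz_j)+\bar y_j$, and both are positive.

\begin{lemma}\label{lem:core}
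For all $L\ge2$ and $d\ge6$, the set $\cM(\cC)$ consists exactly of the $\nu$-networks of architecture $\mathbb{A}$. Their squared norm is $R=L(\lambda_+^2+\lambda_-^2)$.
\end{lemma}

\paragraph{The clusters.}
Let $K\ge1$ satisfy $mK+1\le d_0-\dim U$. Put $K_0=1$ and $K_1=\dots=K_m=K$, and choose mutually orthogonal subspaces $U_j\subseteq U^\perp$ of dimension $K_j$. For $0<\kappa<1/K$, each $U_j$ has a basis $(\bt_{j,a})_{a\in[K_j]}$ with
\[
\ip{\bt_{j,a},\bt_{j,a'}}=\mathbf 1\{a=a'\}-\kappa .
\]
Put $(\bz_0,\bar y_0)=(\bz_1,\bar y_1)$, write $|\omega|=\sum_j\omega_j$, and define
\begin{gather*}
\psi_0(\omega)=\tfrac12(m-|\omega|),\qquad \psi_j(\omega)=\omega_j\quad(j\in[m]),\qquad \Gamma=\tfrac14+2^{1-2/L},\\
\bo_j=-\ba_++\sum_\omega\big(\kappa\,\psi_j(\omega)\,\bc_{\omega^\circ}+4\Gamma\,\bc_{\omega^-}\big).
\end{gather*}
For $\eta>0$ and $0\le j\le m$, cluster $j$ consists of the inputs
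\[
\bx_{j,a}=\bz_j+\eta\,\bo_j+\tfrac12\bt_{j,a},\qquad a\in[K_j],
\]
all with label $\bar y_j$. They lie in $\cX$ when $\eta$ is small.

A \emph{selection} is a tuple $S=(S_0,\dots,S_m)$ with $S_0=\{1\}$ and $S_j\subseteq[K]$. Its data set $\cD_\eta(S)$ consists of $\cC$ and the examples $(\bx_{j,a},\bar y_j)$ with $a\in S_j$. Its \emph{parity vector} is
\[
\omega(S)=(|S_1|\bmod2,\ \dots,\ |S_m|\bmod2)\in\Omega .
\]

\begin{lemma}\label{lem:select}
Fix the architecture, with $d\ge6$. There are $C_0,\kappa_0>0$ such that, for all $0<\kappa\le\kappa_0$ and every selection $S$:
\begin{enumerate}
\item for small $\eta$, the set $\cD_\eta(S)$ is interpolated by a network of architecture $\mathbb{A}$, and by one of architecture $\ip{2,6,d_0}$ whose matrices have Frobenius norm at most $3M$;
\item as $\eta\to0$, the sets $\cM(\cD_\eta(S))$ stay bounded, and each of their limit points is a $\nu$-network with $\nu_{\omega(S)}\ge1-C_0\kappa$.
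\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. Together they show that every layer reads off the row of $G$ indexed by the parities.

\begin{proposition}\label{prop:parity}
For every $\delta>0$ one can choose $\kappa\le\kappa_0$ so that the following holds for all small $\eta$. Let $S$ be any selection, $\omega=\omega(S)$ and $\theta\in\cM(\cD_\eta(S))$. Then, for all $j\in[m]$, all $a\in[K]$, selected or not, and all $1\le k\le L-1$:
\begin{enumerate}
\item $|N(\bx_{j,a};\theta)-\bar y_j|<\delta$;
\item the leading singular value of $\bW_k$ is simple, and $\big||f_k(\bx_{j,a};\theta)|-C_k\,G(\omega,j)\big|<\delta$;
\item $\big\|\bh_k(\bx_{j,a})-(G(\omega,j)+\bar y_j)\,\bq_k^+-G(\omega,j)\,\bq_k^-\big\|<\delta$, for vectors $\bq_k^+\perp\bq_k^-$ that do not depend on $(j,a)$.
\end{enumerate}
The numbers $C_k$ and $\|\bq_k^\pm\|$ depend only on $M,L,k$ and are at least $1/(2M)$.
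\end{proposition}

\begin{proof}
By Lemma~\ref{lem:core}, the $\nu$-networks form a compact set. It does not depend on $\kappa$ or $\eta$. The vector $\nu$ is a continuous function on it, since $\nu_\omega=-2N(\bc_{\omega^-};\theta)$. Let $\Theta_\omega$ be the compact subset on which $\nu_\omega=1$.

Take $\theta\in\Theta_\omega$ and an input $\bz_j+\bt$ with $\bt\in U^\perp$ and $\|\bt\|\le1/2$. We check that the three statements hold at this input with zero error. The first follows from \eqref{eq:channels}. For $k\ge2$, \eqref{eq:deep} is a singular value decomposition with $\lambda_->\lambda_+$. So $\bv_k=\pm\bu_{k-1}^-$, and we can take $C_k=\lambda_-^{k-1-L}$ and $\bq_k^s=\lambda_s^{k-L}\bu_k^s$.

For $k=1$, the matrix $\bW_1^\top\bW_1$ vanishes on $U^\perp$ and is diagonal in the given basis of $U$, because the two values of $\sigma$ have equal mass. Its non-zero entries are $\frac23\lambda_-^2$ at $\be_{\omega^-}$, $\frac13\lambda_-^2$ at $\be_-$, $\frac23\lambda_+^2$ at $\be_+$, and $\frac16\lambda_+^2$ at $\be_{\omega^+}$ and $\be_{\omega^\circ}$. The first is strictly the largest, so $\bv_1=\pm\be_{\omega^-}$ and $C_1=\sqrt6/M_-$. Only the neurons of types $(\omega^+,+1)$ and $(\omega^-,+1)$ have non-zero output. By \eqref{eq:first}, the third statement holds with $\bq_1^+$ and $\bq_1^-$ supported on these two groups and of lengths $2\lambda_+^{1-L}$ and $\sqrt2\lambda_-^{1-L}$. All the constants are at least $1/M_-$, because $\lambda_s\ge1$.

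The functions $N$ and $\bh_k$ are continuous in $(\bx,\theta)$. So is $|f_k|$, on the open set where the leading singular value is simple. By compactness there is $\zeta>0$ such that the three statements hold whenever $\theta$ is at distance less than $\zeta$ from $\Theta_\omega$ and $\eta\max_j\|\bo_j\|<\zeta$. By compactness again, for small $\kappa$ every $\nu$-network with $\nu_\omega\ge1-C_0\kappa$ is within $\zeta/2$ of $\Theta_\omega$. Fix such a $\kappa$. There are finitely many selections, so Lemma~\ref{lem:select} shows that, for small $\eta$, every element of every $\cM(\cD_\eta(S))$ is at distance less than $\zeta$ from $\Theta_{\omega(S)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Let $q\ge8/\tau$ be a power of two and $\mathrm{num}:\F_q\to\{0,\dots,q-1\}$ a bijection. Take $m=2q^2$ and identify $j\in[m]$ with a triple $(j_1,j_2,j_3)\in\F_q\times\F_q\times\{\pm1\}$. Define the labels, a checksum and the table by
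\begin{equation}\label{eq:table}
\bar y_j=j_3,\qquad \chi(\omega)=\sum_{j\in[m]}\omega_j\,j_1\in\F_q,\qquad G(\omega,j)=2+\mathrm{num}\big(j_1+\chi(\omega)\,j_2\big).
\end{equation}
Let $\cC'=\cC\cup\{(\bx_{0,1},\bar y_0)\}$. The numbers $M$, $\dim U$ and $|\cC'|$ depend only on $\tau$. Put
\[
B=3M,\qquad c=\min\Big\{\frac\tau{16},\ \frac1{4M},\ \frac{\tau}{24|\cC'|}\Big\}.
\]
Choose $n_0\ge2(\dim U+m)$ such that $|\cC'|e^{-2c(n-1)}\le e^{-cn}\le\tau/4$ for all $n\ge n_0$.

Given the architecture, let $K=\lfloor(d_0-\dim U-1)/m\rfloor$, so that $mK\ge d_0/2$. We may assume $\delta\le1/(8M)$. Take $\kappa$ and a small $\eta$ from Proposition~\ref{prop:parity}. Let $p$ spread mass $\tau/12$ uniformly over $\cC'$, and the rest uniformly over the $mK$ examples of clusters $1,\dots,m$. Lemma~\ref{lem:select}, applied to the selection of all examples, shows that $p$ is $B$-admissible and that every sample can be interpolated in $\mathbb{A}$.

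The $n-1$ examples shared by $\cD$ and $\cD^{(i)}$ contain $\cC'$, except with probability at most
\[
|\cC'|\exp\Big(-\frac{\tau(n-1)}{12|\cC'|}\Big)\le e^{-cn}\le\frac\tau4 .
\]
When they do, the distinct examples of the two training sets are $\cD_\eta(S)$ and $\cD_\eta(S')$ for two selections $S,S'$. Both networks interpolate $\cC'$, so Proposition~\ref{prop:parity} gives the first claim.

For the second claim we exclude three more events.
\begin{itemize}
\item The removed, the new or the test example lies in $\cC'$. This has probability at most $\tau/4$.
\item The removed or the new example lies outside $\cC'$ and also occurs among the shared examples. This has probability at most $2n/(mK)\le4c\le\tau/4$.
\item The removed, new and test examples lie in clusters $j',j'',j\in[m]$ respectively, and $j_1'=j_1''$ or $j_2=0$. This has probability at most $2/q\le\tau/4$.
\end{itemize}
Outside these events, $S'$ arises from $S$ by deleting an element of $S_{j'}$ and adding one to $S_{j''}$. Since $\F_q$ has characteristic two, $\chi(\omega(S'))-\chi(\omega(S))=j_1''-j_1'\ne0$. As $j_2\neq0$, the integers $G(\omega(S),j)$ and $G(\omega(S'),j)$ are different. By Proposition~\ref{prop:parity}, for every $k$ the two values of $|f_k(\bx)|$ differ by at least $1/(2M)-2\delta\ge c$.
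\end{proof}

\subsubsection{Stability above the threshold}

We use two classical facts.

\begin{lemma}[\citealp{bartlett2019}]\label{lem:pdim}
A ReLU architecture with $W$ parameters, $L$ layers and $H\ge2$ units has pseudodimension $O(WL\log H)$.
\end{lemma}

\begin{lemma}[\citealp{blumer1989}]\label{lem:net}
Let a well-behaved class of sets have VC dimension at most $V'$, where $2\le V'\le n'$. The probability that some set of measure greater than $t$ in the class contains none of $n'$ independent draws is at most $2(2en'/V')^{V'}2^{-tn'/2}$.
\end{lemma}

``Well-behaved'' is a measurability condition. It holds here because our sets, like the lexicographic oracle, are semialgebraic.

\begin{proof}[Proof of Main result~\ref{main:stable}]
Let $\theta^\circ$ be the output of $\cT$ on the set $\cD^\circ$ of the $n-1$ shared examples. Suppose that $\theta^\circ$ also interpolates the removed example. Then $\cD$ and $\cD^\circ$ have the same minimum norm, so $\theta^\circ\in\cM(\cD)\subseteq\cM(\cD^\circ)$. As $\theta^\circ$ is first in the larger set, $\hat\theta=\theta^\circ$. The same argument applies to the new example. Both examples are independent of $\theta^\circ$, and hence
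\[
\P(\hat\theta\ne\hat\theta^{(i)})\le2\,\E\,p(\mathrm{Err}_{\theta^\circ}),\qquad \mathrm{Err}_\theta=\{(\bx,y):N(\bx;\theta)\ne y\}.
\]
Each $\mathrm{Err}_\theta$ is the union of $\{N>y\}$ and $\{-N>-y\}$. By Lemma~\ref{lem:pdim}, the sets $\mathrm{Err}_\theta$ therefore form a class of VC dimension $O(V)$. The set $\mathrm{Err}_{\theta^\circ}$ contains no shared example. Integrating the bound of Lemma~\ref{lem:net} over $t$, with $n'=n-1$, gives $\E\,p(\mathrm{Err}_{\theta^\circ})=O\big(\frac Vn\log\frac nV\big)$.
\end{proof}

\section{Conclusions, limitations, and future work}

A minimum-norm interpolating ReLU network can have stable predictions and no stable hidden layer. At fixed width and depth, guaranteeing a stable sub-network takes a number of samples proportional to the input dimension. The stable sub-network hypothesis therefore cannot be proved with dimension-free constants from a bound on the teacher's norm alone.

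Our distributions are constructed for the purpose and depend on the architecture, so they do not contradict the stable sub-networks that \citet{elharzli2026} observe on image data. The constants $B$, $1/c$ and $n_0$ are independent of the architecture, but they are very large. The competing representations also have very close norms. The theorem concerns global minimizers, and we make no claim that gradient descent finds them.

The dependence of the threshold on width and depth remains open: it lies between $c\,d_0$ and $O(PL\log(dL))$. In particular, we do not know whether large width alone can produce the same instability in a fixed input dimension.

\begin{thebibliography}{99}
\bibitem[Bartlett et~al.(2019)]{bartlett2019} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20(63), 2019.
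\bibitem[Blumer et~al.(1989)]{blumer1989} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4), 1989.
\bibitem[Borgs et~al.(2001)]{borgs2001} C.~Borgs, J.~Chayes, and B.~Pittel. Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures \& Algorithms}, 19, 2001.
\bibitem[Boursier et~al.(2022)]{boursier2022} E.~Boursier, L.~Pillaud-Vivien, and N.~Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. \emph{NeurIPS}, 2022.
\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem[Braun et~al.(2025)]{braun2025} L.~Braun, E.~Grant, and A.~M. Saxe. Not all solutions are created equal: An analytical dissociation of functional and representational similarity in deep linear neural networks. \emph{ICML}, 2025. arXiv:2609.38998.
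\bibitem[Caponnetto and Rakhlin(2006)]{caponnetto2006} A.~Caponnetto and A.~Rakhlin. Stability properties of empirical risk minimization over Donsker classes. \emph{JMLR}, 7, 2006.
\bibitem[El~Harzli et~al.(2026)]{elharzli2026} O.~El~Harzli, Y.~Nam, I.~Kuzborskij, B.~Cuenca~Grau, and A.~A. Louis. Sufficient conditions for stability of minimum-norm interpolating deep ReLU networks. arXiv:2602.13910, 2026.
\bibitem[Ergen and Pilanci(2021)]{ergen2021} T.~Ergen and M.~Pilanci. Revealing the structure of deep neural networks via convex duality. \emph{ICML}, 2021.
\bibitem[Jacot(2023)]{jacot2023} A.~Jacot. Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. \emph{NeurIPS}, 2023.
\bibitem[Kim et~al.(2025)]{kim2025} S.~Kim, A.~Mishkin, and M.~Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. \emph{ICLR}, 2025.
\bibitem[Kutin and Niyogi(2002)]{kutin2002} S.~Kutin and P.~Niyogi. Almost-everywhere algorithmic stability and generalization error. \emph{UAI}, 2002.
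\bibitem[Mishkin and Pilanci(2023)]{mishkin2023} A.~Mishkin and M.~Pilanci. Optimal sets and solution paths of ReLU networks. \emph{ICML}, 2023.
\bibitem[Pashakhanloo and Zavatone-Veth(2026)]{pashakhanloo2026} F.~Pashakhanloo and J.~A. Zavatone-Veth. Stimulus symmetries can confound representational similarity analyses. arXiv:2605.21324, 2026.
\bibitem[Theiss et~al.(2026)]{theiss2026} M.~Theiss, L.~Braun, A.~M. Saxe, and E.~Grant. Parameter symmetries determine representational geometry in overparameterized nonlinear networks. arXiv:2609.39078, 2026.
\bibitem[Timor et~al.(2023)]{timor2023} N.~Timor, G.~Vardi, and O.~Shamir. Implicit regularization towards rank minimization in ReLU networks. \emph{ALT}, 2023.
\bibitem[Wang and Pilanci(2023)]{wang2023} Y.~Wang and M.~Pilanci. Polynomial-time solutions for ReLU network training: A complexity classification via Max-Cut and zonotopes. arXiv preprint, 2023.
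\bibitem[Xu et~al.(2012)]{xu2012} H.~Xu, C.~Caramanis, and S.~Mannor. Sparse algorithms are not stable: A no-free-lunch theorem. \emph{IEEE TPAMI}, 34(1), 2012.
\bibitem[Ziyin and Chuang(2025)]{ziyin2025} L.~Ziyin and I.~Chuang. Proof of a perfect Platonic representation hypothesis. arXiv:2507.01098, 2025.
\end{thebibliography}

\appendix

\section{Further implications of our results}\label{app:further}

\paragraph{Independent representations.}
Fix two training sets as in the proof of Theorem~\ref{thm:unstable}, with checksums $\chi\ne\chi'$. The map $(j_1,j_2)\mapsto(j_1+\chi j_2,\ j_1+\chi'j_2)$ is a bijection of $\F_q^2$. For a uniformly random example of clusters $1,\dots,m$, the two table values $G,G'$ in \eqref{eq:table} and the label $y$ are therefore independent. By Proposition~\ref{prop:parity}, every hidden layer of the first network is within $\delta$ of a non-degenerate linear image of $(G,y)$, and every hidden layer of the second is within $\delta$ of such an image of $(G',y)$. Up to this error, the two networks' representations of the example have only its label in common.

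\paragraph{Weight decay.}
Consider the global minimizers of the square loss plus $\varepsilon\|\theta\|^2$. Their norm is at most $\|\hat\theta\|$ and their loss at most $\varepsilon\|\hat\theta\|^2$, so their limit points as $\varepsilon\to0$ lie in $\cM(\cD)$. The proof of Proposition~\ref{prop:parity} applies on an open neighbourhood of $\cM(\cD)$, and only finitely many training sets of size at most $c\,d_0$ can occur. Theorem~\ref{thm:unstable} therefore also holds for these minimizers, with the same distribution, for all sufficiently small $\varepsilon>0$.

\section{Additional related work}

\paragraph{Exact minimum-norm solutions.}
For two layers, \citet{boursier2022} describe all minimizers on orthogonal inputs. \citet{mishkin2023} and \citet{kim2025} describe the optimal set as a polytope, and the latter use dual certificates to design data with many minimizers. Our cubes are a certificate of this kind. For deep networks, \citet{ergen2021} treat rank-one and whitened data, and \citet{elharzli2026} treat two orthogonal points at depth three by the AM--GM inequality, which we also use. For general data, \citet{timor2023} and \citet{jacot2023} obtain approximate low-rank structure at large depth. Carrying the two signs through separate channels, as in \eqref{eq:deep}, is the device behind the classification bound of \citet{timor2023}. Lemma~\ref{lem:core} shows that on our core this structure is exactly optimal and is forced at every depth.

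\paragraph{Uniqueness of representations.}
\citet{braun2025} and \citet{theiss2026} separate the function of a network from its representation, and study when norm minimization ties them together again. \citet{ziyin2025} show that under weight decay the representations of linear networks depend on linear transformations of the inputs. \citet{pashakhanloo2026} obtain differing representations from symmetries of the inputs. These works compare different solutions of one problem, or different versions of the whole data set. Theorem~\ref{thm:unstable} concerns one resampled example and holds for all global minimizers.

\paragraph{Algorithmic stability.}
\citet{xu2012} use redundant features to show that sparse methods are not uniformly stable. That is a worst-case statement about the loss, whereas in our example the loss is stable and the features change on typical samples. Stability of empirical risk minimization over a fixed class is studied by \citet{kutin2002} and \citet{caponnetto2006}. Main result~\ref{main:stable} belongs to this tradition and uses the usual leave-one-out argument for support vectors.

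\paragraph{Partition problems.}
The role of parity in splitting a set evenly is familiar from number partitioning \citep{borgs2001}, and \citet{wang2023} relate the choice of activation patterns in two-layer training to Max-Cut. We use a partition problem to make the minimizer sensitive to each sampled example.

\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:core}}

Let $F$ be the function computed by layers $2,\dots,L$, so that $N=F\circ\bh_1$. Inequalities between vectors are entrywise. The next lemma shows that one negative output gives a linear upper bound on all outputs.

\begin{lemma}\label{lem:ref}
Let $\bb\ge0$ satisfy $F(\bb)=-1$. Put $\bb_1=\bb$ and $\bb_\ell=[\bW_\ell\bb_{\ell-1}]_+$ for $2\le\ell\le L-1$. For $2\le\ell\le L$ define
\[
\alpha_\ell=\|\bW_\ell\bb_{\ell-1}\|/\|\bb_{\ell-1}\|,\qquad \gamma_\ell=\big(\|\bW_\ell\|_F^2-\alpha_\ell^2\big)^{1/2}.
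\]
Then $\|\bb\|\prod_{\ell=2}^L\alpha_\ell\ge1$. Moreover, there is $\bg\ge0$ with $\|\bg\|=\prod_{\ell=2}^L\gamma_\ell$ such that $F(\bh)\le\ip{\bg,\bh}$ for all $\bh\ge0$.
\end{lemma}

\begin{proof}
Each $\bb_\ell$ is non-zero because $F(\bb)\neq0$. The first claim holds because the ReLU does not increase norms. Let $\bP_\ell$ be the orthogonal projection onto $\bb_\ell^\perp$, so that $\gamma_\ell=\|\bW_\ell\bP_{\ell-1}\|_F$. Propagate $\bh_1=\bh$ through the layers and put $\Delta_\ell=\|\bW_\ell\bP_{\ell-1}\bh_{\ell-1}\|$.

Non-negative vectors have a non-negative inner product, so $\bh_{\ell-1}=t_\ell\bb_{\ell-1}+\bP_{\ell-1}\bh_{\ell-1}$ with $t_\ell\ge0$. The ReLU is positively homogeneous and $1$-Lipschitz. For $2\le\ell\le L-1$ we thus get
\[
\|\bP_\ell\bh_\ell\|\le\|\bh_\ell-t_\ell\bb_\ell\|\le\Delta_\ell,\qquad\text{and hence}\qquad \Delta_{\ell+1}\le\gamma_{\ell+1}\Delta_\ell .
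\]
At the output, $F(\bh)=-t_L+\bW_L\bP_{L-1}\bh_{L-1}\le\Delta_L$. Let $\bg'$ be the vector of column norms of $\bW_2\bP_1$. Then $\|\bg'\|=\gamma_2$, and $\Delta_2\le\ip{\bg',\bh}$ by the triangle inequality. Take $\bg=\big(\prod_{\ell=3}^L\gamma_\ell\big)\bg'$.
\end{proof}

\paragraph{Upper bound.}
In a $\nu$-network, row $r$ of $\bW_1$ has norm $\lambda_{s_r}\sqrt{\mu_r}$. So each layer has squared norm $\lambda_+^2+\lambda_-^2$, and $\|\theta\|^2=R$. By \eqref{eq:channels}, the network interpolates the anchors, the cubes and the centres. On a link it outputs
\begin{equation}\label{eq:link}
1+\nu(\iota)-\nu(\omega^-)/2 ,
\end{equation}
which equals $1$.

\paragraph{Lower bound.}
Let $\theta$ interpolate $\cC$. Put
\[
X_s=\|\bW_1\ba_s\|,\qquad \bw_r^s=\big((\bW_1\bc_\iota)_r\big)_{\iota\in I_s},\qquad Y_s^2=\sum_r\|\bw_r^s\|^2 .
\]
Then $\|\bW_1\|_F^2\ge\sum_sM_s^2(\pi_{-s}X_s^2+\pi_sY_s^2)$, with equality exactly when $\bW_1$ vanishes on $U^\perp$.

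For each sign $s$, apply Lemma~\ref{lem:ref} to $sF$ with $\bb=\bh_1(\ba_{-s})$. Call the resulting numbers $\alpha_\ell^{-s}$ and $\gamma_\ell^s$. The first claim of the lemma gives $X_{-s}\prod_\ell\alpha_\ell^{-s}\ge1$. Averaging the second over the cube with label $s$, and using the symmetry $\xi\mapsto-\xi$, gives
\begin{equation}\label{eq:cube}
1\le\sum_r\bg_r\,\E_\xi\big[2\ip{\xi,\bw_r^s}\big]_+=\sum_r\bg_r\,\E_\xi|\ip{\xi,\bw_r^s}|\le\sum_r\bg_r\|\bw_r^s\|\le\|\bg\|\,Y_s .
\end{equation}
So $Y_s\prod_\ell\gamma_\ell^s\ge1$. For $\ell\ge2$, the identity $\|\bW_\ell\|_F^2=(\alpha_\ell^{-s})^2+(\gamma_\ell^s)^2$ holds for both signs. Averaging it with the weights $\pi_s$ yields
\[
\|\theta\|^2\ge\sum_s\pi_{-s}\Big(M_s^2X_s^2+\sum_{\ell=2}^L(\alpha_\ell^s)^2\Big)+\sum_s\pi_s\Big(M_s^2Y_s^2+\sum_{\ell=2}^L(\gamma_\ell^s)^2\Big).
\]
Each bracket has $L$ terms whose product is at least $M_s^2$. By AM--GM it is at least $L\lambda_s^2$. Hence $\|\theta\|^2\ge R$.

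\paragraph{Equality in layers $2,\dots,L$.}
Suppose that $\|\theta\|^2=R$. Then $\bW_1$ vanishes on $U^\perp$, and
\[
X_s=Y_s=\lambda_s^{1-L},\qquad \alpha_\ell^s=\gamma_\ell^s=\lambda_s,\qquad \|\bW_\ell\|_F^2=\lambda_+^2+\lambda_-^2 .
\]
In particular $X_s\prod_\ell\alpha_\ell^s=1$. So no ReLU shortens a hidden pre-activation of $\ba_s$, which means that all these pre-activations are non-negative. With $\bu_\ell^s=\bh_\ell(\ba_s)/\|\bh_\ell(\ba_s)\|$ we obtain
\begin{equation}\label{eq:anchor}
\bW_1\ba_s=\lambda_s^{1-L}\bu_1^s,\qquad \bW_\ell\bu_{\ell-1}^s=\lambda_s\bu_\ell^s\quad(2\le\ell\le L-1),\qquad \bW_L\bu_{L-1}^s=s\lambda_s .
\end{equation}
Let $\bT_\ell$ be the right-hand side for layer $\ell$ in \eqref{eq:deep}, and put $\varepsilon_\ell=\ip{\bu_\ell^+,\bu_\ell^-}\ge0$. By \eqref{eq:anchor}, the Frobenius inner product of $\bT_\ell$ and $\bW_\ell$ is $\lambda_+^2+\lambda_-^2=\|\bW_\ell\|_F^2$. Therefore
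\[
\|\bT_\ell-\bW_\ell\|_F^2=\|\bT_\ell\|_F^2-\|\bW_\ell\|_F^2=
\begin{cases}-2\lambda_+\lambda_-\varepsilon_{L-1},&\ell=L,\\ 2\lambda_+\lambda_-\varepsilon_\ell\,\varepsilon_{\ell-1},&2\le\ell\le L-1.\end{cases}
\]
The first case forces $\varepsilon_{L-1}=0$ and $\bW_L=\bT_L$. If $\varepsilon_\ell=0$ for some $\ell\ge2$, the second case gives $\bW_\ell=\bT_\ell$. Then $\bW_\ell\bu_{\ell-1}^+=\lambda_+\bu_\ell^++\lambda_-\varepsilon_{\ell-1}\bu_\ell^-$, and \eqref{eq:anchor} forces $\varepsilon_{\ell-1}=0$. By downward induction, all pairs $\bu_\ell^\pm$ are orthogonal and \eqref{eq:deep} holds.

\paragraph{Equality in the first layer.}
We now know that $F(\bh)=\sum_ss\lambda_s^{L-1}\ip{\bu_1^s,\bh}$ for $\bh\ge0$. So \eqref{eq:cube} is valid with $\bg=\lambda_s^{L-1}\bu_1^s$, and then both of its ends equal $1$. Equality in its last step gives $\|\bw_r^s\|=\lambda_s^{1-L}(\bu_1^s)_r$ for every $r$. Equality in the preceding step shows that $\ip{\xi,\bw_r^s}^2$ is constant in $\xi$. Thus $\bw_r^s$ has at most one non-zero entry. The supports of $\bu_1^+$ and $\bu_1^-$ are disjoint, so together with \eqref{eq:anchor} this proves \eqref{eq:first} and shows that the other rows vanish.

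On the cube with label $s$ we get $1=sN=\sum_{r:s_r=s}\mu_r(1+\sigma_r\xi_{\iota_r})$ for all $\xi$. Hence the types $(\iota,+1)$ and $(\iota,-1)$ have the same total mass, which we call $\nu(\iota)/2$, and $\sum_{\iota\in I_s}\nu(\iota)=1$. Formulas \eqref{eq:channels} and \eqref{eq:link} follow. Since the links are interpolated, $\nu(\omega^+)=\nu(\omega^\circ)=\nu(\omega^-)/2$. So $\theta$ is a $\nu$-network. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:select}}

Fitting the clusters costs an extra squared norm of order $\eta^2$. We first define the problem that governs this cost and solve it to first order in $\kappa$. We then let $\eta\to0$ with $\kappa$ fixed.

\paragraph{Corrections.}
Fix a $\nu$-network. Call a first-layer neuron $r$ a \emph{counter} if its type is $(\omega^\circ,\pm1)$ for some $\omega$, and then write $\psi_{j,r}=\psi_j(\omega)$. Call it \emph{active} if its type is $(\omega^\pm,+1)$, and \emph{inactive} if its type is $(\omega^\pm,-1)$. At every centre, these three kinds have zero, positive and negative pre-activation respectively. The counters have sign $+$ and total mass $1/2$. The active neurons of signs $+$ and $-$ have total masses $1/4$ and $1/2$.

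A \emph{correction} assigns a vector $\bw_r\in U^\perp$ to each neuron of positive mass. Let $\bZ$ be the matrix with rows $2\lambda_{s_r}^{1-L}\sqrt{\mu_r}\,\bw_r^\top$, and zero rows elsewhere. Then $\|\bZ\|_F^2=4\lambda_+^{2-2L}\,\cE$, where the \emph{energy} is
\[
\cE=\sum_r\rho_{s_r}\mu_r\|\bw_r\|^2,\qquad \rho_+=1,\quad\rho_-=2^{2/L-2}.
\]
If $\bW_1$ is replaced by $\bW_1+\eta\bZ$, the first-layer pre-activations at $\bx_{j,a}$ and $\bz_j$ differ by $\eta\bDelta$, where $\bDelta=\bW_1\bo_j+\frac12\bZ\bt_{j,a}$. By \eqref{eq:first}, $\bDelta_r=\lambda_{s_r}^{1-L}\sqrt{\mu_r}\,\phi_r$ with
\[
\phi_r=\ip{\bw_r,\bt_{j,a}}+\begin{cases}-1+\kappa\sigma_r\psi_{j,r}&\text{for a counter},\\-1&\text{for an active neuron of sign }+,\\4\Gamma&\text{for an active neuron of sign }-.\end{cases}
\]
Put $\bar\bw=\sum_{r\text{ active}}s_r\mu_r\bw_r$, and define the \emph{response} at $(j,a)$ by
\begin{align}
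\Phi_{j,a}&=\sum_{r\text{ counter}}\mu_r[\phi_r]_++\sum_{r\text{ active}}s_r\mu_r\phi_r\notag\\
&=\sum_{r\text{ counter}}\mu_r\big[\ip{\bw_r,\bt_{j,a}}-1+\kappa\sigma_r\psi_{j,r}\big]_++\ip{\bar\bw,\bt_{j,a}}-2\Gamma-\tfrac14 .\label{eq:response}
\end{align}
Note that $\sum_{r\text{ active}}\mu_r/\rho_{s_r}=\Gamma$. By Cauchy--Schwarz, the active neurons have energy at least $\|\bar\bw\|^2/\Gamma$. Any prescribed $\bar\bw$ is attained with exactly this energy by $\bw_r=s_r\bar\bw/(\Gamma\rho_{s_r})$.

\begin{lemma}\label{lem:energy}
There are $C',\kappa_0>0$, depending only on $m,K,L$, such that for $0<\kappa\le\kappa_0$ and every selection $S$ there is a number $\cE^*$ with the following properties.
\begin{enumerate}
\item For every $\nu$-network, each correction with $\Phi_{j,a}\ge0$ for all $j$ and all $a\in S_j$ has
\[
\cE\ge\cE^*+\tfrac\kappa2\big(1-\nu_{\omega(S)}\big)-C'\kappa^2 .
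\]
\item Some $\nu$-network with six neurons of positive mass has a correction with $\Phi_{j,a}=0$ for all $j$ and all $a\in S_j$, and with $\cE\le\cE^*+C'\kappa^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ depend only on $m,K,L$. Let $\cE_j$ be the energy of the projection of the correction onto $U_j$. Then $\cE\ge\sum_j\cE_j$, with equality for corrections in $\bigoplus_jU_j$, and $\Phi_{j,a}$ depends only on this projection. We may therefore treat one cluster at a time. Fix $j$, assume that all $\bw_r$ lie in $U_j$, and put $k=|S_j|$. For $A\subseteq S_j$ let $\bt_A=\sum_{a\in A}\bt_{j,a}$. Then $\|\bt_A\|^2=Q(|A|)$, where $Q(t)=t-\kappa t^2$. Put
\[
H(k)=(1+4\Gamma)(k+\kappa k^2)-\tfrac12\kappa k^2 .
\]

\emph{Lower bound for one cluster.} For a counter $r$, let $\vartheta_r=1-\kappa\sigma_r\psi_{j,r}$, $A_r=\{a\in S_j:\ip{\bw_r,\bt_{j,a}}>\vartheta_r\}$ and $k_r=|A_r|$. We use the multiplier $\Lambda=2+2\kappa k$. By \eqref{eq:response}, and by completing squares,
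\begin{align*}
\cE_j&\ge\cE_j-2\Lambda\sum_{a\in S_j}\Phi_{j,a}\\
&\ge2\Lambda k\big(2\Gamma+\tfrac14\big)+\frac{\|\bar\bw\|^2}\Gamma-2\Lambda\ip{\bar\bw,\bt_{S_j}}+\sum_{r\text{ counter}}\mu_r\Big(\|\bw_r\|^2-2\Lambda\ip{\bw_r,\bt_{A_r}}+2\Lambda\vartheta_rk_r\Big)\\
&\ge2\Lambda k\big(2\Gamma+\tfrac14\big)-\Gamma\Lambda^2Q(k)+\sum_{r\text{ counter}}\mu_r\big(2\Lambda\vartheta_rk_r-\Lambda^2Q(k_r)\big).
\end{align*}
The first two terms of the last line sum to $(1+4\Gamma)(k+\kappa k^2)+O(\kappa^2)$. The bracket in the sum equals $4\kappa(k_r^2-kk_r-\sigma_r\psi_{j,r}k_r)+O(\kappa^2)$. Substitute $J_r=k_r-k/2$. Over the counters we have $\sum_r\mu_r=1/2$ and $\sum_r\mu_r\sigma_r\psi_{j,r}=0$, so
\[
\cE_j\ge H(k)+4\kappa\sum_{r\text{ counter}}\mu_r\big(J_r^2-\sigma_r\psi_{j,r}J_r\big)-O(\kappa^2).
\]

If $k$ is even, then $j\ge1$, $0\le\psi_{j,r}\le1$ and $J_r$ is an integer, so each bracket is non-negative. If $k$ is odd, then $|J_r|\ge1/2$ and each bracket is at least $\frac14-\frac12\psi_{j,r}$. For $j\ge1$ this uses $0\le\psi_{j,r}\le1$, and for $j=0$ it holds because $k=1$ and $|J_r|=1/2$. The counters belonging to $\omega$ have total mass $\nu_\omega/2$. Hence
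\begin{equation}\label{eq:lower}
\cE_j\ge H(k)+\kappa\,\mathbf 1\{k\text{ odd}\}\Big(\tfrac12-\sum_\omega\nu_\omega\psi_j(\omega)\Big)-O(\kappa^2).
\end{equation}

\emph{Upper bound for one cluster.} Let $\nu$ be the point mass at $\omega^*=\omega(S)$, with one neuron of each of its six types, and put $\psi=\psi_j(\omega^*)$. There are two counters, indexed by $\sigma=\pm1$, each of mass $1/4$. Split $S_j$ into sets $A_+$ and $A_-$ of sizes $k_+=\lceil k/2\rceil$ and $k_-=\lfloor k/2\rfloor$. Give counter $\sigma$ the vector $2\bt_{A_\sigma}$, and give the inactive neurons the zero vector.

For small $\kappa$, the ReLU of counter $\sigma$ in \eqref{eq:response} has value $1-\kappa(2k_\sigma-\sigma\psi)$ on $A_\sigma$ and value zero on $A_{-\sigma}$. So the responses on $S_j$ all vanish if
\[
\ip{\bar\bw,\bt_{j,a}}=2\Gamma+\tfrac\kappa4(2k_\sigma-\sigma\psi)\qquad(a\in A_\sigma,\ \sigma=\pm1).
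\]
The Gram matrix of $(\bt_{j,a})_{a\in S_j}$ has inverse $\mathbf I+\frac{\kappa}{1-\kappa k}\mathbf 1\mathbf 1^\top$. The solution $\bar\bw$ in the span of these vectors therefore satisfies
\[
\frac{\|\bar\bw\|^2}\Gamma=4\Gamma(k+\kappa k^2)+\kappa\sum_\sigma k_\sigma(2k_\sigma-\sigma\psi)+O(\kappa^2).
\]
The counters have energy $Q(k_+)+Q(k_-)=k-\kappa(k_+^2+k_-^2)$. Adding the two energies gives
\begin{align}
\cE_j&=k+4\Gamma(k+\kappa k^2)+\kappa\big(k_+^2+k_-^2-\psi\,(k_+-k_-)\big)+O(\kappa^2)\notag\\
&=H(k)+\kappa\,\mathbf 1\{k\text{ odd}\}\big(\tfrac12-\psi_j(\omega^*)\big)+O(\kappa^2).\label{eq:upper}
\end{align}

\emph{Summing over clusters.} Let $\cE^*$ be the sum over $j=0,\dots,m$ of the main terms in \eqref{eq:upper}. Adding the corrections just constructed proves the second claim. For the first, put
\[
\Psi(\omega)=\sum_{j:\,|S_j|\text{ odd}}\psi_j(\omega)=\tfrac12(m-|\omega|)+\ip{\omega,\omega^*}.
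\]
Then $\Psi(\omega^*)-\Psi(\omega)=\frac12\|\omega-\omega^*\|_1$, which is at least $1/2$ for $\omega\ne\omega^*$. Summing \eqref{eq:lower} gives
\[
\cE\ge\cE^*+\kappa\sum_\omega\nu_\omega\big(\Psi(\omega^*)-\Psi(\omega)\big)-O(\kappa^2)\ge\cE^*+\tfrac\kappa2(1-\nu_{\omega^*})-O(\kappa^2).\qedhere
\]
\end{proof}

From now on $\kappa\le\kappa_0$ and $S$ are fixed.

\paragraph{Showing statement 1.}
Take the network and correction from the second part of Lemma~\ref{lem:energy}, and replace $\bW_1$ by $\bW_1+\eta\bZ$. The core is still interpolated, because $\bZ$ vanishes on $U$. For small $\eta$, the active and inactive neurons keep the signs of their pre-activations at each $\bx_{j,a}$. Since $F$ is linear on non-negative vectors, $N(\bx_{j,a})-N(\bz_j)=\eta\,\Phi_{j,a}=0$ for $a\in S_j$. The new network thus interpolates $\cD_\eta(S)$, and its squared norm is at most
\begin{equation}\label{eq:budget}
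R+4\lambda_+^{2-2L}\eta^2\,(\cE^*+C'\kappa^2).
\end{equation}
A two-layer network computes the same function: keep the six non-zero rows of the first matrix, multiply row $r$ by $\lambda_{s_r}^{L-1}$, and use the readout weights $s_r\sqrt{\mu_r}$. The readout has norm $\sqrt2$, and the norm of the first matrix tends to $(M_+^2+M_-^2)^{1/2}=\sqrt5M$ as $\eta\to0$. Both are at most $3M$ for small $\eta$.

\paragraph{Showing statement 2.}
Boundedness follows from \eqref{eq:budget}. Let $\theta^\eta\in\cM(\cD_\eta(S))$ converge to $\theta$ along a sequence $\eta\to0$. The limit interpolates $\cC$ and has squared norm at most $R$, so it is a $\nu$-network by Lemma~\ref{lem:core}.

Write the first matrix of $\theta^\eta$ as $\bW_1^\eta+\eta\bZ^\eta$, where $\bW_1^\eta$ vanishes on $U^\perp$ and $\bZ^\eta$ vanishes on $U$. Deleting $\eta\bZ^\eta$ leaves an interpolant of $\cC$, whose squared norm is at least $R$. By \eqref{eq:budget},
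\[
\|\bZ^\eta\|_F^2\le4\lambda_+^{2-2L}(\cE^*+C'\kappa^2).
\]
Pass to a subsequence along which $\bZ^\eta\to\bZ$. The rows of $\bZ$ at the neurons of positive mass define a correction for $\theta$, of energy at most $\cE^*+C'\kappa^2$. We claim that its responses on the selected examples are non-negative.

Fix $j$ and $a\in S_j$. Under $\theta^\eta$, the first-layer pre-activations at $\bx_{j,a}$ and $\bz_j$ differ by $\eta\bDelta^\eta$, where
\[
\bDelta^\eta=\bW_1^\eta\bo_j+\tfrac12\bZ^\eta\bt_{j,a}\longrightarrow\bDelta=\bW_1\bo_j+\tfrac12\bZ\bt_{j,a}.
\]
In each layer, both pre-activations therefore converge to that of $\theta$ at $\bz_j$. For real $t,t'$ we have $[t]_+-[t']_+=D\,(t-t')$ with $D\in[0,1]$, where we take $D=1$ if both are positive and $D=0$ if both are negative. The two inputs have the same label and both are interpolated. Dividing the difference of their outputs by $\eta$ gives
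\[
0=\bW_L^\eta\bD_{L-1}^\eta\cdots\bW_2^\eta\bD_1^\eta\bDelta^\eta
\]
for diagonal matrices $\bD_\ell^\eta$ with entries in $[0,1]$. Pass to a further subsequence along which each $\bD_\ell^\eta$ has a limit $\bD_\ell$.

For $2\le\ell\le L-1$, the pre-activation of $\theta$ at $\bz_j$ is $\sum_s\lambda_s^{\ell-L}g_s(\bz_j)\bu_\ell^s$. It is positive on the supports of both $\bu_\ell^s$, so $\bD_\ell\bu_\ell^s=\bu_\ell^s$. Likewise, $\bD_1$ equals $1$ at the active neurons and $0$ at the inactive ones. Using \eqref{eq:deep}, we obtain
\[
0=\sum_ss\lambda_s^{L-1}\ip{\bu_1^s,\bD_1\bDelta}=\sum_{r\text{ counter}}\mu_r(\bD_1)_{rr}\,\phi_r+\sum_{r\text{ active}}s_r\mu_r\phi_r\le\Phi_{j,a}.
\]
This proves the claim. The first part of Lemma~\ref{lem:energy} now gives $\frac\kappa2(1-\nu_{\omega(S)})\le2C'\kappa^2$, which is statement 2 with $C_0=4C'$. \hfill$\square$

\end{document}
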